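\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathtt C}
\newcommand{\Ch}{\widehat{\mathtt C}_{N,j}}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Minimax Rates for Multifunction Estimation]{Minimax Rates for Multifunction Estimation in a Time-Discretized Skorokhod Reflection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A moving convex body is estimated from independent copies of the projected Euler scheme of a reflected diffusion. We bound the Hausdorff error of the convex hull in every dimension, jointly in the sample size and the time step, with no condition on the boundary, and we prove minimax lower bounds. The bounds match up to constants on every fixed grid in dimension at least two, and they do so uniformly over all grids when the noise is isotropic.
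\end{abstract}
\maketitle

\section{Introduction}

Consider a target, for example an animal, whose position $\mathtt X_t\in\mathbb R^m$ is confined at each time $t\in[0,T]$ to an unknown convex body $\C(t)$. Cholaquidis et al. \cite{CFLP16} estimate a fixed territory from one path of a reflected Brownian motion. When the territory moves, a natural model is the stochastic sweeping process
\begin{equation}\label{sweeping}
d\mathtt X_t\in b(\mathtt X_t)dt+\sigma(\mathtt X_t)dW_t-\mathcal N_{\C(t)}(\mathtt X_t),
\qquad \mathtt X_0=x_0\in\C(0),
\end{equation}
where
\begin{itemize}
\item $b:\mathbb R^m\to\mathbb R^m$ and $\sigma:\mathbb R^m\to{\rm GL}_m(\mathbb R)$ are Lipschitz continuous, and $W$ is a standard Brownian motion in $\mathbb R^m$;
\item $\mathcal N_K(x)$ is the normal cone of the convex body $K$ at $x$.
\end{itemize}
See Bernicot and Venel \cite{BV11} and Castaing et al. \cite{CMR16} for the meaning and the well-posedness of (\ref{sweeping}). Put $\Delta:=T/n$, $t_k:=k\Delta$ and $Z_{k+1}:=W_{t_{k+1}}-W_{t_k}$. The projected Euler scheme starts from $X_0=x_0$ and is given by
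\[
H_{k+1}:=X_k+b(X_k)\Delta+\sigma(X_k)Z_{k+1},
\qquad X_{k+1}:=\Pi_{\C(t_{k+1})}(H_{k+1}),\qquad 0\le k<n,
\]
where $\Pi_K$ is the metric projection onto $K$. From $N$ independent copies $X^1,\dots,X^N$ of this chain, Marie \cite{MARIE24} estimates $\C(t_j)$ by
\[
\Ch:={\rm conv}\{X_j^1,\dots,X_j^N\}.
\]
He proves two theorems, both for fixed $n$. For $m=1$, the Hausdorff error tends to $0$ in probability, and it is $o_{\PP}(1/N)$ if $\sigma$ is constant. For $m\ge2$ and a decreasing multifunction, the distance from each interior point of $\C(t_j)$ to $\Ch$ tends to $0$ in probability, with no rate.

We replace this pointwise consistency by nonasymptotic Hausdorff bounds (Theorems \ref{thm_one} and \ref{thm_multi}) and minimax lower bounds (Theorem \ref{thm_lower}). On a fixed grid, and for an arbitrary multifunction, intervals and polytopes are recovered exactly with high probability, and the optimal rate over all convex bodies is $(\log N/N)^{2/(m-1)}$. This speed is due to the mass that the projection puts on the boundary, so it matters how the bounds depend on $\Delta$. They undergo a transition at $N\Delta^{\kappa/2}=1$, below which the rate is $N^{-1/\kappa}$. Here $\kappa\ge m$ is the largest value of $\tr(\sigma\sigma^*)/\lambda_{\min}(\sigma\sigma^*)$. Thus, on fine grids, anisotropy of the noise changes the minimax exponent.

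The closest other results concern random polytopes with a prescribed sampling law. For uniform points on the boundary, D\"umbgen and Walther \cite{DW96} obtain the rate $(\log N/N)^{1/(m-1)}$ for general bodies and $(\log N/N)^{2/(m-1)}$ for smooth ones. Finer asymptotics in the smooth case are due to Glasauer and Schneider \cite{GS96} and Sonnleitner \cite{SONN25}. Smoothness cannot be dropped in that model, since polytopes give the order $N^{-1/(m-1)}$ (Prochno et al. \cite{PSSW24}, Proposition 2). Brunel \cite{BRUNEL19} deduces the rate $(\log N/N)^{1/\alpha}$ from a lower bound of order $\varepsilon^\alpha$ on the mass of the caps of depth $\varepsilon$, and proves minimax bounds for uniform samples.

In our model the law of $X_j$ is not explicit, and the main task is to bound it from both sides uniformly in $n$. Several known ideas are used. The bound from below adapts to the projected chain the stochastic control method of Fleming (see Sheu \cite{SHEU91}). That projected exterior points approximate any convex body to second order is the idea behind the constructions of Dudley \cite{DUDLEY74} and Bronshteyn and Ivanov \cite{BI75}. Lemma \ref{lem_net} is a multiscale version of the net argument of \cite{BRUNEL19}. The minimax bound uses disjoint caps, as in \cite{BRUNEL19}, and a hypercube of hypotheses in the manner of Assouad (see Tsybakov \cite{TSYBAKOV09}).

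\medskip\noindent
{\bf Notations and basic definitions:}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\B$ the closed unit ball and $\dH$ the Hausdorff distance. Convex bodies are compact and have nonempty interior. For a unit vector $u$, the cap of $K$ of depth $\varepsilon$ is
\[
K(u,\varepsilon):=\{x\in K:\langle u,x\rangle\ge\max\nolimits_{z\in K}\langle u,z\rangle-\varepsilon\}.
\]
\item Fix $R>0$ with $|x_0|\le R$, $L\ge0$ and $t_*\in(0,T]$. The class $\mathcal C_n$ consists of the convex-body-valued multifunctions such that $x_0\in\C(0)$ and
\[
\C(t_k)\subset R\B\quad(k\le n),\qquad
\C(t_{k+1})\subset\C(t_k)+L\Delta\B\quad(k<n).
\]
\item We write $h:=\sqrt\Delta$ and $a:=\sigma\sigma^*$. The smallest eigenvalue of $a(x)$ is $\lambda(x)$, and
\[
\nu(x):=\frac{\tr a(x)}{\lambda(x)},\qquad\kappa:=\max_{|x|\le R}\nu(x)\ge m.
\]
The noise is {\it isotropic} if $a(x)$ is a scalar matrix for every $x\in R\B$, that is, if $\kappa=m$.
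\item The letters $c$ and $A$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on $m,b,\sigma,T,R,L,t_*$, and not on $N,n,j$ or $\C$. The same holds for the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$.
\end{itemize}

\section{Main results}

Throughout, $N,n\ge1$, and $j\le n$ satisfies $t_j\ge t_*$. The class $\mathcal C_n$ limits only the speed at which the sets grow, so decreasing multifunctions are covered with $L=0$. When $n$ is fixed, {\it every} multifunction and every $j\ge1$ are covered: take $R$ large, $L=2R/\Delta$ and $t_*=\Delta$.

We begin with the cases in which the estimator can be exact.

\begin{theorem}\label{thm_one}
Let $\C\in\mathcal C_n$.
\begin{enumerate}
\item If $m=1$, then for every $\varepsilon\ge0$,
\[
\PP(\dH(\Ch,\C(t_j))>\varepsilon)\le2\exp(-cN(\varepsilon+h)).
\]
\item If $m\ge1$ and $\C(t_j)$ is a polytope with vertex set $V$, then
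\[
\PP(\Ch\ne\C(t_j))\le\sum_{v\in V}\exp(-c\gamma_vNh^\kappa),
\qquad\gamma_v:={\rm vol}(\mathcal N_{\C(t_j)}(v)\cap\B)>0.
\]
\end{enumerate}
\end{theorem}

Next, for $m\ge2$ and $\nu>0$, define
\[
\psi_\nu(N,h):=
\begin{cases}
N^{-1/\nu}&\text{if }Nh^\nu\le1,\\[1mm]
h\left(\dfrac{1+\log(Nh^\nu)}{Nh^\nu}\right)^{2/(m-1)}&\text{if }Nh^\nu>1.
\end{cases}
\]

\begin{theorem}\label{thm_multi}
Let $m\ge2$ and $\C\in\mathcal C_n$. For every $\varepsilon>0$,
\[
\PP(\dH(\Ch,\C(t_j))>2\varepsilon)\le
\begin{cases}
A\exp(-cN\varepsilon^\kappa)&\text{if }\varepsilon\ge h,\\[1mm]
A(h/\varepsilon)^{\frac{m-1}2}\exp\big(-cNh^\kappa(\varepsilon/h)^{\frac{m-1}2}\big)&\text{if }\varepsilon<h.
\end{cases}
\]
Moreover, $\E[\dH(\Ch,\C(t_j))]\lesssim\psi_\kappa(N,h)$.
\end{theorem}

Since the constants do not depend on $n$, the result passes to continuous time. If $\C\in\mathcal C_n$ for all $n$ and $X_n$ converges in law to $\mathtt X_T$, then by the portmanteau theorem the bound $A\exp(-cN\varepsilon^\kappa)$ holds for the convex hull of $N$ copies of $\mathtt X_T$, for every $\varepsilon>0$.

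To discuss optimality, consider the minimax risk
\[
\mathcal R:=\inf_{\widetilde\C}\sup_{\C\in\mathcal C_n}\E[\dH(\widetilde\C,\C(t_j))].
\]
The infimum is over all estimators with nonempty compact values. They may use the entire paths $X^1,\dots,X^N$, as well as $b$ and $\sigma$.

\begin{theorem}\label{thm_lower}
Fix $y$ with $|y|<R$ and put $\nu:=\nu(y)$. Let $\ell:=\sqrt2$ if $a(y)$ is a scalar matrix, and $\ell:=\sqrt{2+\log n}$ otherwise. With constants which may also depend on $y$,
\begin{enumerate}
\item $\mathcal R\gtrsim N^{-1/\nu}\exp(-AN(\ell h)^\nu)$ for every $m\ge1$;
\item $\mathcal R\gtrsim\ell^{-1}\psi_\nu(N,\ell h)$ for every $m\ge2$.
\end{enumerate}
Both bounds remain true if the supremum is restricted to decreasing multifunctions.
\end{theorem}

As $\psi_\nu(N,\ell h)\ge\ell^{-2\nu/(m-1)}\psi_\nu(N,h)$, the three theorems immediately give the following statements. In each of them the upper bound is achieved by $\Ch$.

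\begin{corollary}\label{cor}
If $m=1$, then $N^{-1}\exp(-ANh)\lesssim\mathcal R\lesssim N^{-1}\exp(-cNh)$. If $m\ge2$, then the following hold.
\begin{enumerate}
\item For all $b,\sigma$ and $N\ge2$, with constants depending also on $n$,
\[
\mathcal R\asymp(\log N/N)^{2/(m-1)}.
\]
\item If the noise is isotropic, then $\mathcal R\asymp\psi_m(N,h)$ uniformly in $N$ and $n$.
\item If $\kappa=\nu(y)$ for some $|y|<R$, for instance if $\sigma$ is constant, then
\[
(2+\log n)^{-\frac12-\frac\kappa{m-1}}\psi_\kappa(N,h)\lesssim\mathcal R\lesssim\psi_\kappa(N,h),
\]
and $\mathcal R\asymp N^{-1/\kappa}$ whenever $\Delta(2+\log n)\le N^{-2/\kappa}$.
\end{enumerate}
\end{corollary}

In dimension one, the minimax risk is therefore $o(1/N)$ if and only if $N\sqrt\Delta\to\infty$. In any dimension, $\nu(y)$ can be taken arbitrarily close to $\kappa$, so the fine-grid exponent $1/\kappa$ cannot be improved for any pair $(b,\sigma)$. We do not determine the exact power of $\log n$ in Corollary \ref{cor}.(3). Note also that the lower bounds use sets which may shrink quickly. They do not apply when $\C$ is known to be constant, in which case different times can be pooled.

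\appendix
\section{Proofs}

We repeatedly use that $\Pi_K$ is $1$-Lipschitz, and that $b$, $a$ and $1/\lambda$ are bounded and Lipschitz on $R\B$. The $\sigma$-algebra generated by $Z_1,\dots,Z_k$ is denoted by $\mathcal F_k$.

\subsection{Proof of Theorem \ref{thm_one}}

All the upper bounds come from the next lemma, which is proved in Subsubsection \ref{proof_mass}.

\begin{lemma}\label{lem_mass}
Let $\C\in\mathcal C_n$ and $y\in\C(t_j)$.
\begin{enumerate}
\item The density $f_j$ of $H_j$ satisfies $f_j\gtrsim h^{\kappa-m}$ on $y+3h\B$.
\item For every $\rho\in(0,2R]$, $\PP(|X_j-y|\le\rho)\gtrsim\rho^\kappa$.
\end{enumerate}
\end{lemma}

Let $v$ be a vertex of the polytope $\C(t_j)$. Every point of $v+(\mathcal N_{\C(t_j)}(v)\cap h\B)$ is projected to $v$, so Lemma \ref{lem_mass}.(1) gives $\PP(X_j=v)\gtrsim\gamma_vh^\kappa$. The estimator is exact once each vertex has been observed, and a union bound proves assertion (2).

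If $m=1$, then $\kappa=1$, and we may assume $\varepsilon\le2R$. For each endpoint $v$ of $\C(t_j)$, the previous bound and Lemma \ref{lem_mass}.(2) give $\PP(|X_j-v|\le\varepsilon)\gtrsim h+\varepsilon$. A union bound over the two endpoints proves assertion (1).\qed

\subsubsection{Proof of Lemma \ref{lem_mass}}\label{proof_mass}

Put $y_j:=y$ and, going backwards, $y_k:=\Pi_{\C(t_k)}(y_{k+1})$. Then $|y_{k+1}-y_k|\le L\Delta$. Define
\[
\tau_k:=t_j-t_k,\qquad U_k:=X_k-y_k,\qquad\beta_k:=b(X_k)-(y_{k+1}-y_k)/\Delta.
\]
We have $|U_k|\le2R$, $|\beta_k|\lesssim1$ and $|X_k-y|\le|U_k|+L\tau_k$. Because $y_{k+1}\in\C(t_{k+1})$,
\begin{equation}\label{contraction}
|U_{k+1}|\le|H_{k+1}-y_{k+1}|=|U_k+\beta_k\Delta+\sigma(X_k)Z_{k+1}|.
\end{equation}
In Step 1 a change of measure steers the chain to $y$, and in Step 2 we compute its cost. Steps 3 and 4 deduce the two assertions.

\medskip\noindent
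{\bf Step 1.} For $0\le k\le j-1$, set $G_k:=U_k/\tau_k$,
\[
\theta_k:=\sigma(X_k)^{-1}(G_k+\beta_k)
\quad\text{and}\quad
D_k:=\exp\Big(-\sum_{i<k}\big(\langle\theta_i,Z_{i+1}\rangle+\tfrac\Delta2|\theta_i|^2\big)\Big).
\]
The process $(D_k)$ is a positive martingale of mean one. Let $d\mathbb Q:=D_{j-1}d\PP$. Under $\mathbb Q$, for $k\le j-2$, the vector $\widetilde Z_{k+1}:=Z_{k+1}+\Delta\theta_k$ is centered Gaussian with covariance $\Delta I$ and is independent of $\mathcal F_k$. Let $S\le j-1$ be a stopping time and let $\Phi$ be positive, bounded and $\mathcal F_S$-measurable. By Jensen's inequality,
\begin{equation}\label{jensen}
\log\E[\Phi]=\log\EQ[\Phi/D_S]\ge\EQ[\log\Phi]-\frac\Delta2\EQ\Big[\sum_{k<S}|\theta_k|^2\Big].
\end{equation}
Since $1-\Delta/\tau_k=\tau_{k+1}/\tau_k$, inequality (\ref{contraction}) becomes
\begin{equation}\label{G}
|G_{k+1}|\le|G_k+\tau_{k+1}^{-1}\sigma(X_k)\widetilde Z_{k+1}|,\qquad k\le j-2.
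\end{equation}

\medskip\noindent
{\bf Step 2.} Let $k\le j-1$, so that $\tau_k\ge\Delta$. For $\alpha>1$, comparison with an integral gives
\begin{equation}\label{sums}
\sum_{i=1}^k\Delta\tau_i^{-\alpha}\le\frac{\tau_k^{1-\alpha}}{\alpha-1}+\Delta\tau_k^{-\alpha}.
\end{equation}
A centered Gaussian vector $\xi$ satisfies $\E|x+\xi|^4\le(|x|^2+3\E|\xi|^2)^2$. By (\ref{G}) and Minkowski's inequality,
\[
(\EQ|G_{i+1}|^4)^{1/2}\le(\EQ|G_i|^4)^{1/2}+A\Delta\tau_{i+1}^{-2},\qquad i\le j-2.
\]
As $|G_0|\le2R/t_*$, (\ref{sums}) yields
\begin{equation}\label{fourth}
\EQ|U_k|^4\lesssim\tau_k^2\quad\text{and}\quad\EQ|X_k-y|^4\lesssim\tau_k^2.
\end{equation}
In particular, $\EQ[\tr a(X_i)]\le\tr a(y)+A\tau_{i+1}^{1/2}$ for $i\le j-2$, because $\tau_i\le2\tau_{i+1}$. Taking second moments in (\ref{G}) and using (\ref{sums}) again,
\[
\EQ|G_k|^2\le\frac{\tr a(y)}{\tau_k}+A(\tau_k^{-1/2}+\Delta\tau_k^{-2}).
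\]
Furthermore,
\[
|\theta_k|^2\le\frac{(|G_k|+A)^2}{\lambda(X_k)}
\le\frac{|G_k|^2}{\lambda(y)}+A\big(|X_k-y||G_k|^2+|G_k|+1\big).
\]
By (\ref{fourth}) and the Cauchy--Schwarz inequality, it follows that
\[
\EQ|\theta_k|^2\le\kappa/\tau_k+A(\tau_k^{-1/2}+\Delta\tau_k^{-2}).
\]
Since $\Delta/\tau_k\le\log(\tau_k/\tau_{k+1})$ for $k\le j-2$, we obtain, for every $k_0\le j-1$,
\begin{equation}\label{cost}
\frac\Delta2\sum_{k<k_0}\EQ|\theta_k|^2\le\frac\kappa2\log\frac T{\tau_{k_0}}+A.
\end{equation}

\medskip\noindent
{\bf Step 3.} Given $\mathcal F_{j-1}$, the vector $H_j$ is Gaussian with mean $y+U_{j-1}+\beta_{j-1}\Delta$ and covariance $\Delta a(X_{j-1})$. Its conditional density $q$ therefore satisfies
\begin{equation}\label{last}
q(z)\ge ch^{-m}\exp(-A|U_{j-1}|^2/\Delta),\qquad|z-y|\le3h.
\end{equation}
By (\ref{fourth}), $\EQ|U_{j-1}|^2\lesssim\Delta$. Apply (\ref{jensen}) with $S=j-1$ and $\Phi=q(z)$, and (\ref{cost}) with $k_0=j-1$. This gives $f_j(z)=\E[q(z)]\gtrsim h^{\kappa-m}$, which is assertion (1).

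\medskip\noindent
{\bf Step 4.} By (\ref{contraction}), there is a constant $A_0$ such that $\E[|U_{k+1}|^2\,|\,\mathcal F_k]\le|U_k|^2+A_0\Delta$. Put $r:=\rho/\sqrt{2(1+A_0)}$. If $r\le h$, assertion (1) and $\kappa\ge m$ give
\[
\PP(|X_j-y|\le\rho)\ge\PP(|H_j-y|\le r)\gtrsim h^{\kappa-m}r^m\ge r^\kappa.
\]
Suppose that $r>h$. Let $k_0\le j-1$ be the first index with $\tau_{k_0}\le r^2$. Then $\tau_{k_0}\ge t_*\wedge(r^2/2)\gtrsim r^2$. Define
\[
S:=(j-1)\wedge\inf\{k\ge k_0:|U_k|\le r\}
\quad\text{and}\quad
\Phi:=\PP(|U_j|\le\rho\,|\,\mathcal F_S).
\]
If $|U_S|\le r$, then $\E[|U_j|^2\,|\,\mathcal F_S]\le(1+A_0)r^2=\rho^2/2$, so $\Phi\ge1/2$. Otherwise $S=j-1$, and we integrate (\ref{last}) over $y+h\B$. In both cases $\log\Phi\ge-A(1+|U_{j-1}|^2/\Delta)$, whence $\EQ[\log\Phi]\ge-A$.

For $k_0\le k<S$ we have $|U_k|>r$. Thus, by (\ref{fourth}),
\[
\Delta\,\EQ\Big[\sum_{k_0\le k<S}|\theta_k|^2\Big]
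\lesssim\Delta\sum_{k=k_0}^{j-2}\Big(1+\frac{\EQ|U_k|^4}{r^2\tau_k^2}\Big)
\lesssim\tau_{k_0}(1+r^{-2})\lesssim1.
\]
Together with (\ref{jensen}) and (\ref{cost}), this gives $\PP(|U_j|\le\rho)=\E[\Phi]\gtrsim r^\kappa\gtrsim\rho^\kappa$.\qed

\subsection{Proof of Theorem \ref{thm_multi}}

A union bound over a single net of directions would lose a logarithm. The next lemma, proved in Subsubsection \ref{proof_net}, avoids this by using that long caps are heavier.

\begin{lemma}\label{lem_net}
Let $X$ be a random point of a convex body $K\subset\mathbb R^m$, $m\ge2$, and let $K_N$ be the convex hull of $N$ independent copies of $X$. Let $0<\varepsilon\le s$ and $p>0$. If
\[
\PP(X\in K(u,\varepsilon))\ge p\,\big(1+\diam K(u,\varepsilon)/s\big)
\]
for every unit vector $u$, then
\[
\PP(\dH(K_N,K)>2\varepsilon)\le A(s/\varepsilon)^{m-1}\exp(-Np),
\]
where $A$ depends only on $m$.
\end{lemma}

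A homothety centered at a maximizer of $\langle u,\cdot\rangle$ on $K$ shows that
\begin{equation}\label{homothety}
\diam K(u,t\varepsilon)\ge t\diam K(u,\varepsilon),\qquad0<t\le1.
\end{equation}
Let $K:=\C(t_j)$. We may assume $\varepsilon\le R$. Fix a unit vector $u$ and put $D:=\diam K(u,\varepsilon)$. By (\ref{homothety}), $K(u,\varepsilon/2)$ contains a segment $I$ of length $D/2$.

\medskip\noindent
{\bf Step 1 ($\varepsilon\ge h$).} The segment $I$ contains $1+\lfloor D/(4\varepsilon)\rfloor$ points at mutual distances at least $2\varepsilon$. The balls of radius $\varepsilon/2$ around them are disjoint, and their intersections with $K$ lie in $K(u,\varepsilon)$. By Lemma \ref{lem_mass}.(2),
\[
\PP(X_j\in K(u,\varepsilon))\gtrsim\varepsilon^\kappa(1+D/\varepsilon).
\]
Lemma \ref{lem_net} with $s=\varepsilon$ gives the first tail bound.

\medskip\noindent
{\bf Step 2 ($\varepsilon<h$).} Put $s:=\sqrt{\varepsilon h}\in[\varepsilon,h]$ and $E:=I+[h,2h]u+s\B$. Consider $z=x+tu+w$ with $x\in I$, $t\in[h,2h]$ and $|w|\le s$, and let $x':=\Pi_K(z)$. The inequality $\langle z-x',x-x'\rangle\le0$ implies
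\[
t\langle u,x-x'\rangle\le|w||x-x'|-|x-x'|^2\le s^2/4.
\]
Hence $\langle u,x-x'\rangle\le\varepsilon/4$, and so $\Pi_K(E)\subset K(u,\varepsilon)$.

The orthogonal projection of $E$ onto $u^\perp$ is the $s$-neighborhood in $u^\perp$ of a segment of length at least $(D-\varepsilon)/2$. Each fiber over it has length at least $h$. Therefore ${\rm vol}(E)\gtrsim hs^{m-2}(s+D)$. Since $E\subset K+3h\B$, Lemma \ref{lem_mass}.(1) gives
\[
\PP(X_j\in K(u,\varepsilon))\ge\PP(H_j\in E)\gtrsim h^\kappa(\varepsilon/h)^{\frac{m-1}2}(1+D/s).
\]
Lemma \ref{lem_net} now gives the second tail bound.

\medskip\noindent
{\bf Step 3 (expectation).} Let $\mu:=Nh^\kappa$ and $\varepsilon:=t\psi_\kappa(N,h)$ with $t\ge1$. If $\mu\le1$, then $\varepsilon\ge h$ and the tail bound equals $A\exp(-ct^\kappa)$. If $\mu>1$, then, because $\kappa\ge(m-1)/2$, the applicable tail bound is at most
\[
A\mu\exp\big(-ct^{\frac{m-1}2}(1+\log\mu)\big).
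\]
This is at most $A\exp(-ct^{(m-1)/2})$ as soon as $ct^{(m-1)/2}\ge1$. Integration in $t$ completes the proof.\qed

\subsubsection{Proof of Lemma \ref{lem_net}}\label{proof_net}

We may assume $Np\ge1$, since otherwise the bound is trivial for $A\ge3$. For each $k\ge1$, fix an $\varepsilon/(2ks)$-net $\mathcal U_k$ of the unit sphere with at most $A(ks/\varepsilon)^{m-1}$ elements. Denote by $x_u$ a maximizer of $\langle u,\cdot\rangle$ on $K$.

Suppose that $\dH(K_N,K)>2\varepsilon$. By separation, some cap $K(u,2\varepsilon)$ contains no sample point. Choose $k$ with $(k-1)s\le\diam K(u,2\varepsilon)<ks$, and $v\in\mathcal U_k$ with $|u-v|\le\varepsilon/(2ks)$. Then
\begin{equation}\label{tilt}
|\langle u-v,x-x'\rangle|\le\varepsilon/2\quad\text{for all }x,x'\in K(u,2\varepsilon).
\end{equation}
We claim that $K(u,\varepsilon/2)\subset K(v,\varepsilon)\subset K(u,2\varepsilon)$. If $x\in K\setminus K(u,2\varepsilon)$, the segment $[x_u,x]$ contains a point $x'$ with $\langle u,x_u-x'\rangle=2\varepsilon$. By (\ref{tilt}), $\langle v,x_u-x'\rangle\ge3\varepsilon/2$. So $\langle v,x_u-x\rangle\ge3\varepsilon/2$ and $x\notin K(v,\varepsilon)$. This proves the second inclusion, and in particular $x_v\in K(u,2\varepsilon)$. For $x\in K(u,\varepsilon/2)$, (\ref{tilt}) then gives
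\[
\langle v,x_v-x\rangle\le\langle u,x_v-x\rangle+\varepsilon/2\le\varepsilon,
\]
which proves the first inclusion.

Thus $K(v,\varepsilon)$ contains no sample point and, by (\ref{homothety}), has diameter at least $(k-1)s/4$. A union bound over the pairs $(k,v)$ satisfying this diameter condition yields
\begin{align*}
\PP(\dH(K_N,K)>2\varepsilon)
&\le A(s/\varepsilon)^{m-1}\sum_{k\ge1}k^{m-1}\exp\big(-Np(1+(k-1)/4)\big)\\
&\le A(s/\varepsilon)^{m-1}\exp(-Np).
\end{align*}
This is the required bound.\qed

\subsection{Proof of Theorem \ref{thm_lower}}

From now on, constants may depend on $y$, but not on $\ell$. Put $\rho:=R-|y|$. We translate the coordinates so that $y=0$, and call $K_0$ the translate of $R\B$. Let $\e$ be a unit eigenvector of $a(0)$ for the eigenvalue $\lambda(0)$, and define
\[
\Gamma:=\{x:\langle x,\e\rangle\ge\sqrt{1-\ell^{-2}}\,|x|\},\qquad K:=\Gamma\cap\rho\B\subset K_0.
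\]
The convex cone $\Gamma$ contains $\e+\ell^{-1}\B$, and $\langle x,\e\rangle\ge|x|/\sqrt2$ on $\Gamma$. The next lemma is a converse of Lemma \ref{lem_mass}.(2) at the apex of $K$. Its proof is in Subsubsection \ref{proof_apex}.

\begin{lemma}\label{lem_apex}
If $\C(t_k)=K$ for $1\le k\le j$, then $\PP(|X_j|\le r)\lesssim r^\nu$ for every $r\ge\ell h$.
\end{lemma}

Let $K_\infty:=\{x\in K:\langle x,\e\rangle\ge\rho/2\}$. To a convex body $K'$ with $K_\infty\subset K'\subset K$, associate the multifunction equal to $K_0$ at time $0$, to $K$ on $(0,t_j)$, to $K'$ at time $t_j$, and to $K_\infty$ on $(t_j,T]$. It is decreasing and belongs to $\mathcal C_n$.

We drive all these models by the same $N$ Brownian motions. The states before time $t_j$, the vectors $H_j^1,\dots,H_j^N$ and the dynamics after time $t_j$ do not depend on $K'$. So the full data sets for two bodies $K'$ and $K''$ coincide on the event
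\begin{equation}\label{same}
\{\Pi_{K'}(H_j^i)=\Pi_{K''}(H_j^i)\text{ for all }i\le N\}.
\end{equation}
On this event, the errors of any estimator in the two models add up to at least $\dH(K',K'')$.

\medskip\noindent
{\bf Step 1 (assertion (1)).} Let $\varepsilon:=\rho N^{-1/\nu}/4$ and $K':=\{x\in K:\langle x,\e\rangle\ge\varepsilon\}$, so that $\dH(K,K')\ge\varepsilon$. Put $p:=\PP(\Pi_K(H_j)\notin K')$. Since $K\setminus K'\subset\sqrt2\varepsilon\B$, Lemma \ref{lem_apex} gives $p\lesssim N^{-1}+(\ell h)^\nu$. Lemma \ref{lem_mass}.(2), applied at the point $\rho\e$ with radius $\rho/2$, gives $1-p\gtrsim1$. Hence $1-p\ge\exp(-Ap)$, and
\[
\mathcal R\ge\frac\varepsilon2(1-p)^N\gtrsim N^{-1/\nu}\exp(-AN(\ell h)^\nu).
\]

\medskip\noindent
{\bf Step 2 (disjoint caps).} Let $m\ge2$, $r:=(\ell h)\vee N^{-1/\nu}$ and $\mu:=Nr^\nu\ge1$. Then
\[
\psi_\nu(N,\ell h)=r\big((1+\log\mu)/\mu\big)^{2/(m-1)}.
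\]
As $r\le1\vee\sqrt{2T}$, we can choose $s\asymp r$ with $3s\le r\wedge(\rho/4)$. We round off the apex by setting
\[
\Gamma_*:=\Gamma+s\e+(s/\ell)\B\subset\Gamma\quad\text{and}\quad K_*:=\Gamma_*\cap\rho\B.
\]
A point $x\in\Gamma$ lies in $t\e+(t/\ell)\B$ for $t=|x|/\sqrt{1-\ell^{-2}}$, and this ball is contained in $\Gamma_*$ if $t\ge s$. So $K\setminus s\B\subset K_*\subset K$. Consequently,
\begin{equation}\label{round}
|\Pi_K(z)|>s\quad\Longrightarrow\quad\Pi_{K_*}(z)=\Pi_K(z).
\end{equation}

Let $u$ be a unit vector with $|u+\e|\le1/5$, and let $x_u:=s\e+(s/\ell)u\in K_*$. Every $g\in\Gamma$ satisfies $\langle u,g\rangle\le-|g|/2$. Thus, for $x=g+s\e+(s/\ell)v$ with $g\in\Gamma$ and $|v|\le1$,
\[
\langle u,x_u-x\rangle\ge\frac{|g|}2+\frac s{2\ell}|u-v|^2.
\]
It follows that $K_*(u,\varepsilon)\subset x_u+4\sqrt{\varepsilon s/\ell}\,\B$ whenever $\varepsilon\le s/\ell$.

Given an integer $M\ge4$, choose such vectors $u_1,\dots,u_M$ at mutual distances at least $\delta:=cM^{-1/(m-1)}\le1$, and now let
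\[
\varepsilon:=\frac{s\delta^2}{100\ell}.
\]
The closed caps $E_k:=K_*(u_k,\varepsilon)$ are then pairwise disjoint and contained in $3s\B$. Put $p_k:=\PP(\Pi_{K_*}(H_j)\in E_k)$. By (\ref{round}) and Lemma \ref{lem_apex}, there is a constant $A_1\ge1$, independent of $M$, such that
\begin{equation}\label{total}
p_1+\dots+p_M\le\PP(|\Pi_K(H_j)|\le r)\le1\wedge(A_1\mu/N).
\end{equation}
We take $M:=\lceil8A_1\mu/(1+\log\mu)\rceil$, so that $\varepsilon\asymp\ell^{-1}\psi_\nu(N,\ell h)$.

\medskip\noindent
{\bf Step 3 (an unvisited cap).} Call $E_k$ {\it unvisited} if it contains none of the points $\Pi_{K_*}(H_j^i)$, $i\le N$, and let $Y$ be the number of unvisited caps. By (\ref{total}), at least $M/2$ indices satisfy $p_k\le(1/2)\wedge(2A_1\mu/(NM))$. Using $1-p\ge\exp(-2p)$ for $p\le1/2$,
\[
\E[Y]\ge\frac M2\exp\Big(-\frac{4A_1\mu}M\Big)\ge\frac{4\exp(-1/2)\sqrt\mu}{1+\log\mu}\ge1.
\]
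Since $1-p_k-p_l\le(1-p_k)(1-p_l)$, we also have $\E[Y^2]\le\E[Y]+\E[Y]^2$. Therefore $\PP(Y>0)\ge\E[Y]^2/\E[Y^2]\ge1/2$.

\medskip\noindent
{\bf Step 4 (assertion (2)).} For $\omega\in\{0,1\}^M$, define
\[
K^{(k)}:=\{x\in K_*:\langle u_k,x_{u_k}-x\rangle\ge\varepsilon\}
\quad\text{and}\quad
K_\omega:=K_*\cap\bigcap_{k:\,\omega_k=1}K^{(k)}.
\]
Then $K_\infty\subset K_\omega\subset K$, and $\dH(K_\omega,K_{\omega'})\ge\varepsilon$ for $\omega\ne\omega'$.

Let $z\in\mathbb R^m$. If $\Pi_{K_*}(z)$ lies in no cap $E_k$ with $\omega_k=1$, then $\Pi_{K_\omega}(z)=\Pi_{K_*}(z)$. Suppose instead that $\Pi_{K_*}(z)\in E_k$ with $\omega_k=1$. Then $z':=\Pi_{K^{(k)}}(z)$ also lies in $E_k$. Indeed, otherwise $z'$ would be a local, hence global, minimizer of $|z-\cdot|$ on $K_*$ located outside $E_k$. As the caps are disjoint, $z'\in K_\omega\subset K^{(k)}$, and so $\Pi_{K_\omega}(z)=z'$.

Hence $\Pi_{K_\omega}(z)$ does not depend on $\omega_k$ unless $\Pi_{K_*}(z)\in E_k$. On $\{Y>0\}$, take the first unvisited cap $E_k$, and pair each $\omega$ with the sequence obtained by changing $\omega_k$. Event (\ref{same}) holds for every pair. So the error of any estimator, averaged over $\omega$, is at least $\varepsilon/2$ on $\{Y>0\}$. Taking expectations,
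\[
\mathcal R\ge\varepsilon/4\gtrsim\ell^{-1}\psi_\nu(N,\ell h).
\]
This completes the proof.\qed

\subsubsection{Proof of Lemma \ref{lem_apex}}\label{proof_apex}

We may assume $r\le1$. We may also assume $j\ge2$, because $j=1$ forces $r\ge\sqrt{t_*}$. Put
\[
\Lambda:=\max\{\langle u,a(0)u\rangle:u\in\Gamma,\ |u|=1\}
\quad\text{and}\quad\nu':=\tr a(0)/\Lambda.
\]
We have $0\le\Lambda-\lambda(0)\le(\|a(0)\|_{\rm op}-\lambda(0))\ell^{-2}$. By the choice of $\ell$, it follows that $0\le\nu-\nu'\lesssim1/(2+\log n)$. Since $r\ge\sqrt{T/n}$, we get $r^{\nu'}\lesssim r^\nu$, and it suffices to prove the bound with exponent $\nu'$.

We construct a Gaussian Lyapunov function whose center lies slightly behind the apex. For $1\le k\le j$, set
\[
\tau_k:=r^2+t_j-t_k,\qquad\alpha_k:=r^{1/2}\tau_k^{1/4},\qquad\eta_k:=\tau_k^{1/4}+(r^2/\tau_k)^{1/4}.
\]
Then $\tau_1\asymp1$, $\eta_k\lesssim1$ and $\Delta\le r^2\le\tau_k\eta_k$. For $k<j$ we have $\tau_k\le2\tau_{k+1}$ and, since $\ell^2\Delta\le r^2$,
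\begin{equation}\label{eta1}
0\le\alpha_k-\alpha_{k+1}\le\Delta\eta_k\tau_k^{-1/2},\qquad
1\lesssim\eta_k\tau_k^{-1/2},\qquad
\ell^2\Delta/\alpha_{k+1}^2\lesssim\eta_k.
\end{equation}
Comparison with integrals gives
\begin{equation}\label{eta2}
\sum_{i=k}^{j-1}\Delta\eta_i\lesssim\tau_k\eta_k
\quad\text{and}\quad
\sum_{i=1}^{j-1}\Delta\eta_i/\tau_i\lesssim1.
\end{equation}
Fix $1\le k<j$ and $x\in K$, and write
\[
\xi:=b(x)\Delta+\sigma(x)Z_{k+1},\quad P:=\Pi_\Gamma(x+\xi),\quad
u:=x+\alpha_k\e,\quad u':=x+\alpha_{k+1}\e.
\]
Note that $u'\in\Gamma$ and $|x|\le|u'|\le|u|\lesssim1$.

\medskip\noindent
{\bf Step 1 (effect of the projection).} The vector $v:=x+\xi-P$ lies in the polar cone of $\Gamma$, is orthogonal to $P$, and satisfies $|v|\le|\xi|$. Since $\e+\ell^{-1}\B\subset\Gamma$, we have $\langle v,\e\rangle\le-|v|/\ell$. With $\gamma:=\alpha_{k+1}/\ell$,
\[
|u'+\xi|^2-|P+\alpha_{k+1}\e|^2=|v|^2+2\alpha_{k+1}\langle v,\e\rangle
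\le|v|(|v|-2\gamma)\le(|\xi|^2-\gamma^2)_+.
\]
Consequently,
\begin{equation}\label{proj}
|P+\alpha_{k+1}\e|^2\ge|u'|^2+2\langle u',\xi\rangle+|\xi|^2\wedge\gamma^2.
\end{equation}

\medskip\noindent
{\bf Step 2 (one transition).} Let $0<w\le2/(\Lambda\tau_k)$, and define
\[
J(w):=\log\E\big[\exp(-w|P+\alpha_{k+1}\e|^2/2)\big],\qquad
\varphi(z):=\exp\big(-w(|z|^2\wedge\gamma^2)/2\big).
\]
By (\ref{proj}) and completion of the square in the Gaussian density,
\[
J(w)\le-\frac w2|u'|^2-w\Delta\langle u',b(x)\rangle+\frac{w^2\Delta}2\langle u',a(x)u'\rangle
+\log\E[\varphi(\xi-w\Delta a(x)u')].
\]
Anderson's inequality \cite{ANDERSON55} states that the centered Gaussian measure of a symmetric convex set does not increase when the set is translated. Applied to the superlevel sets of $\varphi$, it bounds the last expectation by $\E[\varphi(\sigma(x)Z_{k+1})]$. For $t\ge0$ we have $\exp(-t)\le1-t+t^2/2$ and $t\wedge\gamma^2\ge t-t^2/\gamma^2$. Hence
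\[
\log\E[\varphi(\sigma(x)Z_{k+1})]\le-\frac{w\Delta}2\tr a(x)+A\Delta^2\Big(\frac w{\gamma^2}+w^2\Big)
\le-\frac{\nu'\Lambda\Delta}2w+A\Delta\frac{\eta_k+|x|}{\tau_k}.
\]
Next, $\langle u',a(x)u'\rangle\le(\Lambda+A|x|)|u|^2$. Finally, by (\ref{eta1}),
\[
\frac w2(|u|^2-|u'|^2)+w\Delta|\langle u',b(x)\rangle|
\lesssim\Delta\eta_kw|u|\tau_k^{-1/2}\le\Delta\eta_k(w^2|u|^2+\tau_k^{-1}).
\]
So there is a constant $A_2$ such that
\begin{equation}\label{onestep}
J(w)\le-\frac{w-\Lambda\Delta w^2}2|u|^2-\frac{\nu'\Lambda\Delta}2w
+A_2\Delta(\eta_k+|x|)(w^2|u|^2+\tau_k^{-1}).
\end{equation}

\medskip\noindent
{\bf Step 3 (the Lyapunov function).} Put $\Lambda_k:=\Lambda+4A_2\eta_k$. Fix a constant $A_3$ with $A_3\ge8A_2\rho$ and $A_3\ge2\Lambda_k$ for all $k$. Define
\[
w_j:=1/(A_3r^2)\quad\text{and}\quad w_k:=w_{k+1}(1-\Delta\Lambda_kw_{k+1}).
\]
By backward induction, $\Delta w_{k+1}\le1/A_3$ and $w_{k+1}/2\le w_k\le w_{k+1}$. Moreover,
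\[
\frac1{w_k}-\frac1{w_{k+1}}=\frac{\Delta\Lambda_k}{1-\Delta\Lambda_kw_{k+1}}.
\]
This increment is at least $\Delta\Lambda$, so $1/w_k\ge\Lambda\tau_k$ for all $k$. In particular, $w=w_{k+1}$ is admissible in (\ref{onestep}), and $\Delta w_{k+1}\lesssim\eta_k$. The increment is therefore at most $\Delta(\Lambda+A\eta_k)$, and (\ref{eta2}) gives
\begin{equation}\label{w}
\Lambda\tau_k\le1/w_k\le\Lambda\tau_k(1+A\eta_k).
\end{equation}
Define
\[
\chi_k:=\frac{\nu'\Lambda\Delta}2w_{k+1}-\frac{2A_2\Delta\eta_k}{\tau_k},\quad
B_k:=\exp\Big(\sum_{i=1}^{k-1}\chi_i\Big),\quad
g_k(z):=B_k\exp\Big(-\frac{w_k}2|z+\alpha_k\e|^2\Big).
\]
By (\ref{w}), $\chi_k=(\nu'/2)\log(\tau_k/\tau_{k+1})+O(\Delta\eta_k/\tau_k)$. So (\ref{eta2}) yields $B_k\asymp\tau_k^{-\nu'/2}$.

If $|x|\le\tau_k^{1/4}$, then $|x|\le\eta_k$, and (\ref{onestep}) gives $\E[g_{k+1}(P)]\le g_k(x)$. If $|x|>\tau_k^{1/4}$, it gives
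\[
\E[g_{k+1}(P)]\le g_k(x)\exp(\zeta)\quad\text{with}\quad\zeta:=A_2\rho\Delta(w_{k+1}^2|u|^2+\tau_k^{-1}).
\]
Here $\zeta\lesssim\Delta\tau_k^{-2}$, and $\zeta\le w_k|u|^2/4+A_2\rho$ by the choice of $A_3$. Also $w_k|u|^2\gtrsim\tau_k^{-1/2}$. Therefore
\[
g_k(x)(\exp(\zeta)-1)\le g_k(x)\zeta\exp(\zeta)
\lesssim\Delta\tau_k^{-2-\nu'/2}\exp(-c\tau_k^{-1/2})\lesssim\Delta.
\]
In both cases,
\begin{equation}\label{super}
\E[g_{k+1}(P)]\le g_k(x)+A\Delta.
\end{equation}

\medskip\noindent
{\bf Step 4 (conclusion).} It remains to pass from $\Gamma$ to $K$. For $z\in\Gamma$ with $|z|\ge\rho$, we have $|z+\alpha_k\e|\ge\rho$, and so
\[
|\nabla g_k(z)|\le B_k\sqrt{w_k}\exp(-w_k\rho^2/4)\lesssim1.
\]
Hence there is a constant $A_4$ such that each function $F_k(z):=g_k(z)+A_4|z|^2$, $1\le k\le j$, is nondecreasing along the rays of $\Gamma$ outside $\rho\B$.

We have $\Pi_K(x+\xi)=tP$ with $t:=1\wedge(\rho/|P|)$, because $v$ and $(1-t)P$ both belong to $\mathcal N_K(tP)$. Also $\E|P|^2\le\E|x+\xi|^2\le|x|^2+A\Delta$. With (\ref{super}), this gives, for every $x\in K$,
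\[
\E[F_{k+1}(\Pi_K(x+\xi))]\le\E[F_{k+1}(P)]\le F_k(x)+A\Delta.
\]
By the Markov property, $\E[F_j(X_j)]\le\max_KF_1+AT\lesssim1$. Finally, $\alpha_j=r$, so for $|z|\le r$,
\[
F_j(z)\ge B_j\exp(-2/A_3)\gtrsim r^{-\nu'}.
\]
Markov's inequality gives $\PP(|X_j|\le r)\lesssim r^{\nu'}$.\qed

\end{document}
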